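\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Width of Deep Neural Networks near a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network with an analytic activation can be compressed to width $O(\log^m(1/\eps))$, at error $\eps$, when its inputs lie exactly on an $m$-dimensional analytic manifold. Real inputs are at best close to a manifold. We determine the width needed in that case, up to constant factors. For norm-bounded networks with tanh, sigmoid, softplus or SiLU activation, and small noise levels $\delta\ge\eps^{0.99}$, the width per output is $\Theta(\log^m(1/\eps)+\delta^2/\eps)$ for uniform error within distance $\delta$ of the manifold. It is $\Theta(\log^m(1/\eps)+\delta^4/\eps^2)$ for root-mean-square error under random noise of size $\delta$ in every direction. Neither expression involves the original width or the ambient dimension, and the lower bounds hold for compressed networks of any depth, activation and weight size. Polylogarithmic compression thus survives up to noise $\delta\approx\sqrt\eps$. At that level, every method that keeps a subset of the original neurons needs width $\Omega(1/\eps)$.
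\end{abstract}

\section{Introduction}
\label{sec:intro}

Large trained networks can often be made narrower at little cost in accuracy \citep{ashkboos2024}, and their inputs often have an intrinsic dimension far below the number of coordinates \citep{pope2021}. \citet{wang2026width} connected these two observations. They showed that a wide, deep \emph{teacher} network with an analytic activation is uniformly $\eps$-close to a \emph{student} of width $O(\log^m(1/\eps))$, where $m$ is the effective dimension of the input.

Their notion of dimension is exact. If the inputs are moved off an $m$-dimensional manifold by any positive distance $\delta$, the exponent becomes the ambient dimension $\din$, and for realistic data the bound says nothing. Does the compressibility itself disappear, or only its proof? How much width does noise cost?

\citet{wang2026width} single out the extension to near-manifold inputs as an important open problem. They also ask whether there is a critical width, with a lower bound to match. Existing tools answer neither question. Sampling arguments avoid the ambient dimension but give widths polynomial in $1/\eps$. Counting arguments give lower bounds only after restricting the student's activation or weights.

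We answer both questions for near-manifold inputs. Let $d^\star$ be the smallest width that suffices for all norm-bounded teachers of a given depth with $\dout$ outputs, whatever their widths and input dimension. Under the assumptions of Section~\ref{sec:setup}, and in the ranges given in Corollary~\ref{cor:law},
\begin{equation}
\label{eq:law}
d^\star\asymp \dout\times
\begin{cases}
\log^m(1/\eps)+\delta^2/\eps & \text{for perturbations of norm at most }\delta,\\[2pt]
\log^m(1/\eps)+\delta^4/\eps^2 & \text{for random noise of size $\delta$ in every direction.}
\end{cases}
\end{equation}
The first line is for uniform error. The second is for root-mean-square error, and it includes the Gaussian noise $\mathcal N(0,\delta^2I)$, whose norm $\delta\sqrt{\din}$ may be far larger than the manifold.

The construction multiplies two gains. A coarse approximation with $O(n)$ neurons leaves a residual whose derivatives are of size $1/n$ in the first model and $1/\sqrt n$ in the second. A further $O(\log^m(1/\eps))$ neurons cancel the value and the \emph{full ambient gradient} of this residual along the manifold. What remains is quadratic in the noise, of size $\delta^2/n$ or $\delta^2/\sqrt n$. Cancelling all $\din$ components of the gradient is affordable because a newly designed neuron has $\din$ free incoming weights.

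The message of Eq.~\eqref{eq:law} can be put in one sentence:
\begin{quote}
\textit{For the purpose of compression, data are low-dimensional as long as their squared distance from a manifold is below the error budget.}
\end{quote}

The paper makes three contributions:
\begin{itemize}
\item An upper bound of the form \eqref{eq:law} for deep teachers (Theorem~\ref{thm:upper}). It needs no relation between the diameter of the manifold and the holomorphy radius of the network.
\item Matching lower bounds (Theorem~\ref{thm:lower}(a,b)). They hold for every function of $n$ linear measurements of the input, so they place no restriction on the student beyond the width of its first layer.
\item A lower bound of $\delta^2/\eps^2$ for methods that select neurons (Theorem~\ref{thm:lower}(c)). At $\delta=\sqrt\eps$, designing new neurons achieves width $\log^m(1/\eps)$, while selecting old ones needs $1/\eps$.
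\end{itemize}

Section~\ref{sec:setup} describes the networks and the noise, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:patch} explains the construction on a small patch of the manifold. Section~\ref{sec:all} joins the patches and states the main theorems, and Section~\ref{sec:discussion} discusses their limits. The appendices contain all proofs.

\section{Problem setup}
\label{sec:setup}

A network of depth $L\ge2$ computes $F:\R^{\din}\to\R^{\dout}$ by
\begin{equation}
h^{(0)}=x,\qquad
h^{(\ell)}=\sigma\bigl(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\bigr)\quad(1\le\ell<L),\qquad
F(x)=W^{(L)}h^{(L-1)}+b^{(L)}.
\end{equation}
Its \emph{width} is the size of its largest hidden layer. We write $\|\cdot\|$ for the Euclidean norm.

\begin{assumption}[Analytic activation]
\label{asm:sigma}
$\sigma$ is not a polynomial, and for some $A\ge1$ we have $|\sigma^{(j)}(t)|\le j!\,A^j$ for all $t\in\R$ and $j\ge1$.
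\end{assumption}

The inequality says that $\sigma'$ extends boundedly to a complex strip. It holds for tanh, sigmoid, softplus, SiLU and GELU.

\begin{assumption}[Teacher weight bound]
\label{asm:weights}
For some $B\ge1$, the rows of $W^{(1)}$ have Euclidean norm at most $B$, and the rows of $W^{(2)},\dots,W^{(L)}$ have $\ell_1$-norm at most $B$. Widths and biases are arbitrary.
\end{assumption}

\begin{assumption}[Data manifold]
\label{asm:M}
$M$ is a compact real-analytic submanifold of dimension $m\ge1$ contained in the unit ball of some $\R^{D}$. The input dimension is any $\din\ge D$, and $M$ is regarded as a subset of $\R^{\din}$.
\end{assumption}

By the implicit function theorem and compactness, $M$ has a \emph{chart radius} $r_0\in(0,1]$ with the following property. For $z\in M$, let the rows of $P\in\R^{m\times\din}$ be an orthonormal basis of the tangent space at $z$. Then there is a holomorphic map $\gamma$ on $\{y\in\mathbb C^m:\|y\|<r_0\}$, real on real arguments, such that
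\begin{equation}
\label{eq:chart}
\|\gamma(y)\|\le2\|y\|,\qquad u=\gamma(Pu)\quad\text{whenever }z+u\in M\text{ and }\|u\|<r_0.
\end{equation}

The last assumption is used only for the logarithmic term of the lower bound.

\begin{assumption}[Taylor coefficients decay no faster than geometrically]
\label{asm:rich}
For some $a_0>0$ we have $|\sigma^{(j+1)}(0)|\ge j!\,a_0^{j+1}$ either for all even $j\ge0$ or for all odd $j$.
\end{assumption}

For even $j$, the coefficient of $t^{j+1}$ in $\tanh t$ has modulus $2(2/\pi)^{j+2}\sum_{i\ge0}(2i+1)^{-j-2}$. Hence tanh, sigmoid, softplus and SiLU satisfy Assumption~\ref{asm:rich}.

\paragraph{Noise models.}
Inputs have the form $X=U+\zeta$ with $U\in M$. Fix $\delta>0$, and let $\widetilde F$ be a student.
\begin{itemize}
\item \emph{Bounded noise.} The error is the supremum of $\|F(X)-\widetilde F(X)\|_\infty$ over all $U\in M$ and $\|\zeta\|\le\delta$.
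\item \emph{Random noise.} The pair $(U,\zeta)$ has any joint law with $\|\ip w\zeta\|_{L^p}\le\delta\sqrt p$ for all unit vectors $w$ and all $p\ge2$. The error is $\max_i\|F_i(X)-\widetilde F_i(X)\|_{L^2}$. The \emph{Gaussian case} has $U$ uniform on $M$ and $\zeta\sim\mathcal N(0,\delta^2I)$ independent of $U$.
\end{itemize}

\paragraph{Critical width.}
For $\eps\in(0,1/e]$, the \emph{critical width} $d^\star(\eps,\delta)$ is the least $n$ such that every teacher, in every input dimension, has a student with the same activation and depth, width at most $n$, and error at most $\eps$. In the random model this is required for every admissible law.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\sigma,B,L$ and $M$. They do not depend on the teacher's widths or on $\din,\dout,\eps,\delta$. In the upper bound, $M$ enters only through $m$, $r_0$ and its covering numbers, so $D$ plays no role either.

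\section{Related works}
\label{sec:related}

\paragraph{Approximation on and near manifolds.}
\citet{mhaskar1996} obtained exponential rates for analytic functions of a fixed number of variables. For H\"older functions on a manifold, deep networks attain polynomial rates governed by the intrinsic dimension \citep{chen2019}, and such rates extend to thin neighborhoods \citep{jiao2023,nagler2026}. \citet{cloninger2021} allow a thick neighborhood but require the target to be constant in the normal directions. Our targets vary in all normal directions, and Eq.~\eqref{eq:law} gives the exact cost of that variation.

\paragraph{Sampling and discrepancy.}
Maurey's argument \citep{pisier1981,barron1993} compresses a norm-bounded shallow network to width $O(\eps^{-2})$ in any dimension. \citet{makovoz1996} and \citet{siegel2024} improve the exponent by a dimension-dependent amount, by combining sampling with a deterministic approximation. Our construction is of the same hybrid kind, with the deterministic part attached to the data manifold. For analytic shallow networks on a small ball, \citet{karnin2019} select $O(\sqrt{\din}/\eps)$ neurons by discrepancy methods.

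\paragraph{Tensor approximation.}
We use two known ways to lower the rank of a tensor: sampling, and the greedy removal of rank-one terms \citep{delavega2005}. \citet{ergur2022} treat each of them for symmetric tensors, and Lemma~\ref{lem:sparse} runs one after the other. Expanding an $\ell_1$-bounded deep network into a power series with controlled coefficients follows the spirit of \citet{zhang2016}. Producing polynomials from finite differences of the activation is classical \citep{pinkus1999}.

\paragraph{Lower bounds on width.}
\citet{maiorov1999} constructed an analytic activation for which a width depending only on $\din$ suffices at every accuracy. \citet{wang2026width} note that this rules out activation-uniform lower bounds in their setting. It does not rule them out when $\din$ is large, because a narrow first layer has a kernel. Exploiting that kernel is the standard argument for Gelfand widths \citep{pinkus1985}. Our task is to build norm-bounded teachers that vary enough along every possible kernel.

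\paragraph{Moment and derivative matching.}
\citet{wang2026universal} compress permutation-symmetric models by matching moments of their weights. The closest work is \citet{wang2026width}, from which we take the problem, the row-norm conditions and the idea of matching input derivatives. They match derivatives to high order at one point, using a subset of the teacher's neurons. We match to first order along a whole manifold, apply the matching to a residual that is already small, and use new neurons. Theorem~\ref{thm:lower}(c) shows that the last change is unavoidable. It applies to their algorithm and to other selection schemes, such as spectral pruning \citep{suzuki2020}.

\section{Proof idea for compressing one patch}
\label{sec:patch}

Fix a scalar teacher $F$ and a point $z\in M$, and write the input as $x=z+\xi$. This section treats inputs whose clean part $U$ is within a small constant distance $r$ of $z$. We say that a function has \emph{cost} at most $n$ if it is a limit of one-hidden-layer networks of width $n$; Appendix~\ref{app:notation} specifies the limit.

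To treat both noise models together, put
\begin{equation}
\label{eq:unify}
(\delta_p,\omega_n)\coloneqq
\begin{cases}
(\delta,\ 1/n)&\text{for bounded noise},\\
(\delta\sqrt p,\ 1/\sqrt n)&\text{for random noise}.
\end{cases}
\end{equation}
For bounded noise, every $L^p$-norm below means the supremum over all admissible pairs $(U,\zeta)$. In both models, then, $\|\ip w\zeta\|_{L^p}\le\delta_p$ for $\|w\|\le1$ and $p\ge2$.

\paragraph{Flattening the depth.}
The degree-$j$ Taylor term of $F$ at $z$ is a combination of powers $\ip w\xi^j$ with $\|w\|\le1$. The absolute coefficients sum to at most $K^j$, where $K$ depends only on $A$, $B$ and $L$. This property survives products and $\ell_1$-bounded sums, so it passes through the layers however wide they are.

\paragraph{Coarse sparsification.}
We approximate the degree-$j$ term by about $n2^{-j}$ powers. The sum $S$ of these approximations has cost $O(n)$. The residual polynomial $R$ has coefficients of size $\omega_nC^j$ in the norms that matter for the given noise model. This step ignores the manifold, and its error may be much larger than $\eps$.

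\paragraph{Derivative matching along the manifold.}
Given $\xi$, we linearize $R$ at the point of the manifold with the same tangent coordinates $y=P\xi$:
\begin{equation}
\label{eq:H}
H(\xi)\coloneqq R(\gamma(y))+\ip{\nabla R(\gamma(y))}{\xi-\gamma(y)}
=\Phi_0(y)+\ip{\Phi_1(y)}{\xi}.
\end{equation}
Then $R-H$ and its gradient vanish on the manifold, so noise of size $\delta$ produces an error of order $\omega_n\delta^2$.

The functions $\Phi_0$ and $\Phi_1$ are analytic in only $m$ variables, so polynomials of degree $k$ approximate them to within $O(2^{-k})$. Although $\Phi_1$ has $\din$ components, it is no more expensive than $\Phi_0$. The reason is that, for every vector $v\in\R^{\din}$,
\begin{equation}
\label{eq:tilt}
\sigma'(t)\,\ip v\xi=\lim_{\tau\to0}\frac{\sigma(t+\tau\ip v\xi)-\sigma(t)}{\tau}.
\end{equation}
Two neurons therefore carry an arbitrary vector coefficient, and $O(k^m)$ neurons carry the truncation of $H$.

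\paragraph{Error bound on a patch.}
These three steps give the following result, proved in Appendix~\ref{app:patch}.

\begin{theorem}[Single-patch compression]
\label{thm:patch}
Under Assumptions~\ref{asm:sigma}--\ref{asm:M} there are constants $r\in(0,r_0)$ and $C$ with the following property. Let $F$ be a scalar teacher, let $z\in M$, and let $n,k\ge1$ be integers with $\delta_{4k+4}\le r$. Then there is a polynomial $G$ of cost at most $C(k^m+n)$ such that
\begin{align}
\bigl\|\one_{\{\|U-z\|\le r\}}\,(F-G)(X)\bigr\|_{L^2}&\le C\bigl(2^{-k}+\omega_n\delta^2\bigr),\label{eq:near}\\
\bigl\|(F-G)(X)\bigr\|_{L^4}&\le C^k.\label{eq:far}
\end{align}
\end{theorem}

\section{Compressing all patches}
\label{sec:all}

A constant number of patches cover $M$, but the student must decide which patch to use without seeing $U$. It cannot rely on the distance from $X$ to a patch center, since under random noise all these distances may be huge. The \emph{difference} of the squared distances to two centers, however, is an affine function of $X$, and the noise moves it by only $O(\delta)$. We threshold these differences with polynomials of degree $O(k)$, which suppresses the factor $C^k$ in Eq.~\eqref{eq:far}. A second hidden layer of constant width then multiplies and adds the results. Appendix~\ref{app:glue} gives the details.

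\begin{theorem}[Near-manifold compression]
\label{thm:upper}
Under Assumptions~\ref{asm:sigma}--\ref{asm:M} there are constants $\delta_0,C>0$ such that every teacher has a student with activation $\sigma$, error at most $\eps$, and first hidden layer of width at most
\begin{align*}
&C\,\dout\bigl(\log^m(1/\eps)+\delta^2/\eps\bigr)&&\text{for bounded noise with }\delta\le\delta_0,\\
&C\,\dout\bigl(\log^m(1/\eps)+\delta^4/\eps^2\bigr)&&\text{for random noise with }\delta\le\delta_0/\sqrt{\log(1/\eps)}.
\end{align*}
The student may have any prescribed depth at least $3$. Its other hidden layers have width at most $C\dout$.
\end{theorem}

\paragraph{Matching lower bounds.}
Call $\widetilde F$ an \emph{$n$-feature map} if $\widetilde F(x)=\Psi(\widetilde Wx)$ for a matrix $\widetilde W$ with $n$ rows and a measurable function $\Psi$. Every network whose first hidden layer has width $n$ is such a map.

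\begin{theorem}[Necessary width]
\label{thm:lower}
Under Assumptions~\ref{asm:sigma}--\ref{asm:M} there are constants $\delta_0,c,C>0$ such that the following statements hold for $\delta\le\delta_0$, both for bounded noise and in the Gaussian case.
\begin{enumerate}
\item[(a)] If $\delta^2\ge C\eps$, there is a teacher for which every $n$-feature map with error at most $\eps$ has $n\ge c\,\dout\,\delta^2/\eps$ (bounded noise) or $n\ge c\,\dout\,\delta^4/\eps^2$ (Gaussian case).
\item[(b)] If $\delta\ge C\eps$ and Assumption~\ref{asm:rich} holds, there is a teacher for which every such map has $n\ge c\,\dout\log^m(\delta/\eps)$.
\item[(c)] If $\delta\ge C\eps$, there is a teacher for which every such map, with the rows of $\widetilde W$ selected from those of $W^{(1)}$, has $n\ge c\,\dout\,\delta^2/\eps^2$.
\end{enumerate}
In each case $\din-D$ is at most a constant multiple of the stated bound.
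\end{theorem}

The proof is in Appendix~\ref{app:lower}. The teacher in (a) spreads its curvature evenly over many normal directions. In (b), its normal gradient sweeps out $\log^m(\delta/\eps)$ independent directions as the input moves along $M$. In (c), its gradient at a clean input is one vector, which a single new neuron could measure but which is divided among many old ones.

\begin{corollary}[Critical width]
\label{cor:law}
Let $L\ge3$, let Assumptions~\ref{asm:sigma}--\ref{asm:rich} hold, and fix $\lambda\in(0,1)$. For all sufficiently small $\eps$ and all $\delta\ge\eps^{1-\lambda}$ in the ranges of Theorem~\ref{thm:upper}, the critical width satisfies Eq.~\eqref{eq:law}, with constants that also depend on $\lambda$.
\end{corollary}

\begin{proof}
Use the smaller of the two constants $\delta_0$. Since $\log(\delta/\eps)\ge\lambda\log(1/\eps)$, Theorem~\ref{thm:lower}(b) gives the first term. The second term is given by part (a) if $\delta^2\ge C\eps$, and is bounded otherwise. Theorem~\ref{thm:upper} gives the upper bound.
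\end{proof}

For example, take $\dout=1$ and $\delta=\eps^a$ with $0<a<1$. For $a\ge1/2$ the critical width is $\Theta(\log^m(1/\eps))$ in both models. For $a<1/2$ it is $\Theta(\eps^{-(1-2a)})$ under bounded noise and $\Theta(\eps^{-(2-4a)})$ under random noise. Neuron selection needs $\Omega(\eps^{-(2-2a)})$ for every $a$.

\section{Discussion and outlook}
\label{sec:discussion}

Polylogarithmic compressibility is stable under noise far larger than the error budget. It persists until $\delta^2$ exceeds $\eps$ by a power of $\log(1/\eps)$, and beyond that point the width grows at the rate in Eq.~\eqref{eq:law}. The exponent $m$ found by \citet{wang2026width} is optimal once noise of size $\eps^{1-\lambda}$ is present. Noise also forces a factor $\dout$ that their bound does not have.

The results have limits. The constants are large and $\delta_0$ is small, increasingly so with the depth, the weight bound and $m$. The student is built from finite differences, and we claim no bound on its weights. For bounded noise the construction maximizes polynomials over the sphere, so it is not an efficient algorithm. We do not determine the critical width for $\delta\le\eps^{1-o(1)}$, for noise above the ranges of Theorem~\ref{thm:upper}, or in the logarithmic regime for GELU, which violates Assumption~\ref{asm:rich}.

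Three directions seem worth pursuing:
\begin{enumerate}
\item \emph{Modified neurons in practice.} By Eq.~\eqref{eq:tilt}, small changes to incoming weights can remove the error that is linear in the noise. It would be useful to test this as a repair step after structured pruning.
\item \emph{Anisotropic noise.} Our upper bound uses only the largest noise level over all directions, and isotropic noise attains it. Noise with a decaying spectrum should permit smaller widths.
\item \emph{Rough manifolds.} For a manifold of finite smoothness, we expect the logarithmic term to become a power of $1/\eps$. We do not know the optimal power.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem[Ashkboos et~al.(2024)]{ashkboos2024}
S.~Ashkboos, M.~L. Croci, M.~Gennari do~Nascimento, T.~Hoefler, and J.~Hensman. SliceGPT: Compress large language models by deleting rows and columns. \emph{ICLR}, 2024.

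\bibitem[Barron(1993)]{barron1993}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem[Chen et~al.(2019)]{chen2019}
M.~Chen, H.~Jiang, W.~Liao, and T.~Zhao. Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. \emph{NeurIPS}, 2019.

\bibitem[Cloninger and Klock(2021)]{cloninger2021}
A.~Cloninger and T.~Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. \emph{Neural Networks}, 141, 2021.

\bibitem[Erg\"ur et~al.(2022)]{ergur2022}
A.~A. Erg\"ur, J.~Rebollo Bueno, and P.~Valettas. Approximate real symmetric tensor rank. arXiv:2207.12529, 2022.

\bibitem[Fernandez de~la Vega et~al.(2005)]{delavega2005}
W.~Fernandez de~la Vega, M.~Karpinski, R.~Kannan, and S.~Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. \emph{STOC}, 2005.

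\bibitem[Jiao et~al.(2023)]{jiao2023}
Y.~Jiao, G.~Shen, Y.~Lin, and J.~Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Karnin and Liberty(2019)]{karnin2019}
Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. \emph{COLT}, 2019.

\bibitem[Maiorov and Pinkus(1999)]{maiorov1999}
V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.

\bibitem[Makovoz(1996)]{makovoz1996}
Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85, 1996.

\bibitem[Mhaskar(1996)]{mhaskar1996}
H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8, 1996.

\bibitem[Nagler and Langer(2026)]{nagler2026}
T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

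\bibitem[Pinkus(1985)]{pinkus1985}
A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem[Pinkus(1999)]{pinkus1999}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.

\bibitem[Pisier(1981)]{pisier1981}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

\bibitem[Pope et~al.(2021)]{pope2021}
P.~Pope, C.~Zhu, A.~Abdelkader, M.~Goldblum, and T.~Goldstein. The intrinsic dimension of images and its impact on learning. \emph{ICLR}, 2021.

\bibitem[Ransford(1995)]{ransford1995}
T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Siegel and Xu(2024)]{siegel2024}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

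\bibitem[Suzuki et~al.(2020)]{suzuki2020}
T.~Suzuki et~al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. \emph{IJCAI}, 2020.

\bibitem[Wang et~al.(2026a)]{wang2026universal}
H.-Y. Wang, D.~Luo, T.~Poggio, I.~L. Chuang, and L.~Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. \emph{ICLR}, 2026. arXiv:2510.00504.

\bibitem[Wang et~al.(2026b)]{wang2026width}
H.-Y. Wang, M.~Wang, and L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

\bibitem[Zhang et~al.(2016)]{zhang2016}
Y.~Zhang, J.~D. Lee, and M.~I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{ICML}, 2016.
\end{thebibliography}

\appendix

\section{Notations}
\label{app:notation}

\paragraph{Homogeneous polynomials.}
We identify a homogeneous polynomial $T$ of degree $j$ with its symmetric tensor, and write $T[v_1,\dots,v_j]$ for the multilinear form. A \emph{power} is a polynomial $\ip w\cdot^j$ with $\|w\|\le1$. The nuclear norm $\|T\|_*$ is the least sum of absolute coefficients in a representation of $T$ as a combination of powers. The Frobenius norm of the tensor is $\|T\|_{\mathrm F}$, and $\|T\|_\op\coloneqq\sup_{\|\xi\|\le1}|T(\xi)|$. Thus $\|T\|_\op\le\|T\|_{\mathrm F}\le\|T\|_*$.

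\paragraph{Polarization.}
For independent uniform signs $s_i$ we have $j!\,T[v_1,\dots,v_j]=\E\bigl[s_1\cdots s_j\,T(\sum_is_iv_i)\bigr]$. Since $j^j/j!\le e^j$, it follows for real vectors $v_i$ that
\begin{equation}
\label{eq:polar}
|T[v_1,\dots,v_j]|\le e^j\|T\|_\op\prod_i\|v_i\|,\qquad
\Bigl\|\prod_i\ip{v_i}\cdot\Bigr\|_*\le e^j\prod_i\|v_i\|.
\end{equation}
Separating real and imaginary parts shows that the first inequality holds for complex vectors with $4^j\ge(\sqrt2e)^j$ in place of $e^j$. The pairing $\ip\cdot\cdot$ is extended bilinearly to complex vectors.

\paragraph{Cost.}
Let $\mathcal E$ be the space of continuous $f:\R^{\din}\to\R$ for which $\sup_xe^{-s\|x\|}|f(x)|$ is finite for every $s>0$, with the topology given by these norms. Multiplication is continuous in $\mathcal E$. Locally uniform convergence under a common polynomial bound implies convergence in $\mathcal E$. In turn, convergence in $\mathcal E$ implies convergence in the error of either noise model, since $e^{\|X\|}$ has finite $L^2$-norm in any fixed dimension. A function has \emph{cost at most $n$} if it lies in the closure in $\mathcal E$ of the one-hidden-layer networks of width $n$. Cost is subadditive and invariant under translation of the input.

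\paragraph{A generic bias.}
Each derivative of $\sigma$ is analytic and not identically zero, so it has countably many zeros. We fix $t_0\in\R$ with $\sigma^{(j)}(t_0)\ne0$ for every $j\ge1$.

\section{Formal theory on single-patch compression}
\label{app:patch}

\subsection{Taylor coefficients of a deep network}

\begin{lemma}[Dimension-free Taylor bounds]
\label{lem:taylor}
Put $K\coloneqq eB(2AB)^{L-1}$. Let $F$ be a scalar teacher, and let $T_j$ be its degree-$j$ Taylor term at a point $z$. Then $\|T_j\|_*\le K^j$ for $j\ge1$. Moreover, for every $k\ge0$ there is a nonnegative measure $\nu$ of mass at most $K^{k+1}$ on $(k+1)$-tuples of vectors in the unit ball such that, for all $\xi$,
\begin{equation}
\label{eq:remainder}
\Bigl|F(z+\xi)-\sum_{j=0}^kT_j(\xi)\Bigr|\le\int\prod_{i=1}^{k+1}|\ip{w_i}\xi|\,d\nu(w).
\end{equation}
\end{lemma}

\begin{proof}
Say that a smooth function $f$ has \emph{growth $\Lambda$} if, for every $j\ge1$, there is a finitely supported nonnegative measure $\nu_j$ of mass at most $\Lambda^j$ on $j$-tuples in the unit ball with the following property. At every point $x$, the degree-$j$ Taylor term of $f$ is
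\[
f_{x,j}(\xi)=\int\theta_{x,j}(w)\prod_{i=1}^j\ip{w_i}\xi\,d\nu_j(w)\qquad\text{for some function }|\theta_{x,j}|\le1.
\]
The measure is not allowed to depend on $x$.

First-layer pre-activations have growth $B$. Suppose $f$ has growth $\Lambda$. The degree-$j$ Taylor term of $\sigma\circ f$ at $x$ is
\[
\sum_{p=1}^j\frac{\sigma^{(p)}(f(x))}{p!}\sum_{\substack{j_1+\dots+j_p=j\\ j_i\ge1}}f_{x,j_1}\cdots f_{x,j_p}.
\]
It is represented by the measure $\sum_pA^p\sum\nu_{j_1}\otimes\dots\otimes\nu_{j_p}$, whose mass is at most $\Lambda^j\sum_p\binom{j-1}{p-1}A^p\le(2A\Lambda)^j$. So $\sigma\circ f$ has growth $2A\Lambda$. Next take a linear combination of functions of growth $\Lambda$, with coefficients of $\ell_1$-norm at most $B$, and add a constant. Combining the measures with the absolute coefficients shows that the result has growth $B\Lambda$.

By induction over the layers, $F$ has growth $K/e$. The second inequality in Eq.~\eqref{eq:polar} gives $\|T_j\|_*\le K^j$. The Lagrange form of the Taylor remainder gives Eq.~\eqref{eq:remainder} with $\nu=\nu_{k+1}$.
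\end{proof}

\subsection{Sparsification}

\begin{lemma}[Sampling followed by greedy removal]
\label{lem:sparse}
Let $T$ be homogeneous of degree $j$ with $\|T\|_*\le1$, and let $n\ge1$.
\begin{enumerate}
\item[(i)] Let $|\cdot|$ be a Hilbert norm in which all powers of degree $j$ have norm at most $\beta$. There is a combination $S$ of at most $n$ powers with $\|S\|_*\le1$ and $|T-S|\le\beta/\sqrt n$.
\item[(ii)] There is a combination $S$ of at most $2n$ powers with $\|T-S\|_\op\le1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $T$ is the mean of a random signed power. The average $S$ of $n$ independent copies has $\E|T-S|^2\le\beta^2/n$.

(ii) Apply (i) in the Frobenius norm, leaving a residual $R$ with $\|R\|_{\mathrm F}^2\le1/n$. While some unit vector $v$ has $|R(v)|>1/n$, replace $R$ by $R-R(v)\ip v\cdot^j$. This subtracts an orthogonal projection, so it lowers $\|R\|_{\mathrm F}^2$ by $R(v)^2>1/n^2$. The process stops within $n$ steps.
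\end{proof}

Now fix $z\in M$ and $r>0$. Write $u=U-z$ and $\xi=u+\zeta$, and let $\one$ be the indicator of $\|u\|\le r$. For a polynomial $T$, define its second-order remainder
\[
\Delta T\coloneqq T(u+\zeta)-T(u)-\ip{\nabla T(u)}\zeta.
\]

\begin{lemma}[Second-order remainders]
\label{lem:second}
Let $T$ be homogeneous of degree $j\ge1$, and suppose $\delta_{2j}\le r$. Then
\begin{align}
\|\one\,\Delta T\|_{L^2}&\le(4r)^j(\delta/r)^2\,\|T\|_*&&\text{in both models},\label{eq:second-nuc}\\
\|\one\,\Delta T\|_{L^2}&\le(6r)^j(\delta/r)^2\,\|T\|_\op&&\text{for bounded noise}.\label{eq:second-op}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove Eq.~\eqref{eq:second-nuc} for a power. For $2\le i\le j$ we have $\|\ip w\zeta^i\|_{L^2}\le\delta_{2i}^{\,i}\le2j\delta^2r^{i-2}$. The binomial theorem then bounds the left side by $2^j\cdot2j\,\delta^2r^{j-2}$, and $2j\le2^j$. For Eq.~\eqref{eq:second-op}, expand $T[u+\zeta,\dots,u+\zeta]$. At most $2^j$ terms contain $\zeta$ twice or more. By Eq.~\eqref{eq:polar}, each is at most $e^j\|T\|_\op\,\delta^2r^{j-2}$.
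\end{proof}

\subsection{Realizing polynomials by neurons}

\begin{lemma}[Cost of polynomials]
\label{lem:cost}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] A polynomial of degree at most $k$ in one affine function of the input has cost at most $k$.
\item[(ii)] Let $P\in\R^{m\times\din}$, and let $\Phi_0:\R^m\to\R$ and $\Phi_1:\R^m\to\R^{\din}$ be polynomials of degree at most $k$. Then $\Phi_0(P\xi)+\ip{\Phi_1(P\xi)}\xi$ has cost at most $3(k+1)\binom{k+m-1}{m-1}=O(k^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the mean value theorem for finite differences, for $j\ge1$ and $h>0$,
\begin{equation}
\label{eq:difference}
\frac1{h^j\sigma^{(j)}(t_0)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(t_0+iht)
=t^j\,\frac{\sigma^{(j)}(t_0+\vartheta jht)}{\sigma^{(j)}(t_0)}
\qquad\text{for some }\vartheta\in[0,1].
\end{equation}
As $h\to0$ this tends to $t^j$ locally uniformly, and it stays below a fixed multiple of $|t|^j$. For all $j\le k$ it uses only a constant and the $k$ neurons $\sigma(t_0+iht)$ with $1\le i\le k$.

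(ii) By polarization, the homogeneous polynomials of degree $k$ on $\R^m$ have a basis of the form $\ip{\theta_l}y^k$, with $\binom{k+m-1}{m-1}$ elements. Every homogeneous polynomial of degree $j\le k$ is $\partial_1^{k-j}$ of one of degree $k$, so it lies in the span of the $\ip{\theta_l}y^j$. The function in question is therefore a sum over $l$ of expressions
\[
q(t)+\sum_{j=0}^kt^j\ip{v_j}\xi,\qquad t=\ip{\theta_l}{P\xi},\quad\deg q\le k,\quad v_j\in\R^{\din}.
\]
The term $q(t)$ costs at most $k$. Apply Eq.~\eqref{eq:difference} with $\sigma'$ in place of $\sigma$, for $0\le j\le k$, and collect the terms with the same $i$. This shows that the remaining sum is a limit in $\mathcal E$ of functions
\[
\sum_{i=0}^k\sigma'(t_0+iht)\ip{v_{i,h}}\xi,\qquad v_{i,h}\in\R^{\din}.
\]
Each summand costs at most $2$ by Eq.~\eqref{eq:tilt}, where the difference quotient is bounded by $A|\ip{v_{i,h}}\xi|$.
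\end{proof}

\subsection{The main theorem for single-patch compression}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
Write $\omega=\omega_n\le1$, and fix the constants
\begin{equation}
r_1\coloneqq\min\Bigl\{\frac{r_0}2,\frac1{64K}\Bigr\},\qquad
K_1\coloneqq\frac{e\,m^{3/2}}{r_1},\qquad
r\coloneqq\frac1{12K_1}.
\end{equation}
Note that $K_1\ge64K$, so $12Kr\le1/64$.

\emph{Step 1: sparsification.} For $1\le j\le k$ we construct $S_j$ so that $R_j\coloneqq T_j-S_j$ satisfies
\begin{equation}
\label{eq:Rj}
\|R_j\|_\op\le2\omega(2K)^j,\qquad
\|\one\,\Delta R_j\|_{L^2}\le2\omega(12Kr)^j(\delta/r)^2.
\end{equation}
If $2^j>n$, take $S_j=0$. Then $\|R_j\|_*\le K^j\le\omega(2K)^j$, and Eq.~\eqref{eq:Rj} follows from Eq.~\eqref{eq:second-nuc}.

Otherwise let $n_j=\lceil n2^{-j}\rceil$. For bounded noise, apply Lemma~\ref{lem:sparse}(ii) to $T_j/K^j$ with $n_j$ in place of $n$. This gives $\|R_j\|_\op\le K^j/n_j\le\omega(2K)^j$, and Eq.~\eqref{eq:second-op} gives the second bound. For random noise, apply Lemma~\ref{lem:sparse}(i) in the Hilbert norm
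\[
|T|^2\coloneqq\|T\|_{\mathrm F}^2+(4r)^{-2j}(r/\delta)^4\,\|\one\,\Delta T\|_{L^2}^2.
\]
By Eq.~\eqref{eq:second-nuc}, powers have norm at most $\sqrt2$. Hence $|R_j|\le\sqrt2K^j/\sqrt{n_j}\le2\omega(2K)^j$, which implies both bounds. For random noise we also have $\|R_j\|_*\le2K^j$ for every $j$.

Put $S=\sum_{j=1}^kS_j$ and $R=\sum_{j=1}^kR_j$. A nonzero $S_j$ has at most $2n_j\le4n2^{-j}$ terms. By Lemma~\ref{lem:cost}(i), the cost of $S$ is at most $\sum_j4nj2^{-j}\le8n$.

\emph{Step 2: derivative matching.} Take $P$ and $\gamma$ from Eq.~\eqref{eq:chart}, and define $H$ by Eq.~\eqref{eq:H}. Thus
\[
\Phi_1(y)=\nabla R(\gamma(y)),\qquad\Phi_0(y)=R(\gamma(y))-\ip{\Phi_1(y)}{\gamma(y)}.
\]
For complex $y$ with $\|y\|\le r_1$ we have $\|\gamma(y)\|\le2r_1$. Since $16Kr_1\le1/4$, Eq.~\eqref{eq:Rj} and the complex form of Eq.~\eqref{eq:polar} give
\[
|R_j(\gamma(y))|\le2\omega\,4^{-j},\qquad\|\nabla R_j(\gamma(y))\|\le j\omega\,4^{-j}/r_1.
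\]
Summing over $j$ shows that $|\Phi_0|$ and $\|\Phi_1\|$ are at most $\omega/r_1$ on this ball. By Cauchy's inequality on the polydisk of radius $r_1/\sqrt m$, their Taylor coefficients of multi-index $\alpha$ have norm at most $(\omega/r_1)(\sqrt m/r_1)^{|\alpha|}$. These coefficients are real.

There are at most $m^j$ multi-indices of order $j$, and $(P\xi)^\alpha$ is a product of $|\alpha|$ linear forms of unit norm. By Eq.~\eqref{eq:polar}, the homogeneous parts of the power series $H=\sum_{j\ge0}H_j$ satisfy
\begin{equation}
\label{eq:Hj}
\|H_j\|_*\le(2\omega/r_1)\,K_1^j.
\end{equation}
The series represents $H$ for $\|\xi\|<1/K_1$. Let $H_{\le k}=\sum_{j\le k}H_j$, and define
\[
G(z+\xi)\coloneqq F(z)+S(\xi)+H_{\le k}(\xi).
\]
The polynomial $H_{\le k}$ has the form in Lemma~\ref{lem:cost}(ii). So $G$ has cost at most $8n+Ck^m$.

\emph{Step 3: the error on the patch.} Let $E=F(z+\xi)-\sum_{j=0}^kT_j(\xi)$. Then
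\begin{equation}
\label{eq:split}
(F-G)(X)=E+R(\xi)-H_{\le k}(\xi).
\end{equation}
Suppose $\|u\|\le r$, so that $u=\gamma(Pu)$. For $x$ near $u$, Taylor's theorem gives
\[
R(x)-H(x)=O\bigl(\|x-\gamma(Px)\|^2\bigr)=O\bigl(\|x-u\|^2\bigr).
\]
Hence $R$ and $H$ have the same value and gradient at $u$, and Eq.~\eqref{eq:split} becomes
\[
(F-G)(X)=E+\sum_{j>k}\bigl(H_j(u)+\ip{\nabla H_j(u)}\zeta\bigr)+\Delta R-\Delta H_{\le k}.
\]
We multiply by $\one$ and bound the four terms in $L^2$.
\begin{itemize}
\item By Eq.~\eqref{eq:remainder} and H\"older's inequality, the first is at most $K^{k+1}(r+\delta_{2k+2})^{k+1}\le2^{-k}$.
\item Write each $H_j$ as a combination of powers and use $\delta_2\le r$. The second is then at most $\sum_{j>k}(1+j)r^j\|H_j\|_*$, which is at most $C2^{-k}$ by Eq.~\eqref{eq:Hj}.
\item By Eq.~\eqref{eq:Rj}, the third is at most $C\omega\delta^2$.
\item By Eqs.~\eqref{eq:second-nuc} and~\eqref{eq:Hj}, the fourth is at most $(2\omega/r_1)(\delta/r)^2\sum_j3^{-j}\le C\omega\delta^2$.
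\end{itemize}
This proves Eq.~\eqref{eq:near}.

\emph{Step 4: the bound off the patch.} We always have $\|u\|\le2$. So $\|\ip w\xi\|_{L^{4k+4}}\le3$ for $\|w\|\le1$, and Eq.~\eqref{eq:remainder} gives $\|E\|_{L^4}\le(3K)^{k+1}$. A homogeneous $T$ of degree $j\le k$ satisfies $\|T(\xi)\|_{L^4}\le3^j\|T\|_*$. For bounded noise it also satisfies $|T(\xi)|\le3^j\|T\|_\op$. Insert the bounds on $R_j$ from Step 1 and on $H_j$ from Eq.~\eqref{eq:Hj} into Eq.~\eqref{eq:split}. This proves Eq.~\eqref{eq:far}.
\end{proof}

\section{Multi-patch composition}
\label{app:glue}

We prove Theorem~\ref{thm:upper}. It is enough to treat $\dout=1$, because students for the separate outputs can be placed side by side.

\subsection{A polynomial partition of unity}

Take $r$ from Theorem~\ref{thm:patch}, and let $z_1,\dots,z_J\in M$ be an $r/2$-net of $M$. The number $J$ is a constant. Put $\kappa=r^2/80$ and
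\[
t_{ab}(x)\coloneqq\tfrac1{10}\bigl(\|x-z_b\|^2-\|x-z_a\|^2+r^2/4\bigr),\qquad1\le a,b\le J.
\]
Each $t_{ab}$ is affine, its gradient has norm at most $1$, and $|t_{ab}|\le1/2$ on $M$. If $z_b$ is a center nearest to $U$, then
\begin{equation}
\label{eq:margin}
t_{ba}(U)\ge2\kappa\quad\text{for all }a,\qquad
t_{ab}(U)\le-2\kappa\quad\text{whenever }\|U-z_a\|>r.
\end{equation}

For an odd integer $N$, define the majority polynomial
\[
s(t)\coloneqq\sum_{i>N/2}\binom Ni\Bigl(\frac{1+t}2\Bigr)^i\Bigl(\frac{1-t}2\Bigr)^{N-i}.
\]
It maps $[-1,1]$ into $[0,1]$, and $|s(t)|\le\max\{1,|t|\}^N$ on $\R$. By Hoeffding's inequality, $s(-t)=1-s(t)\le e^{-N\kappa^2/2}$ for $\kappa\le t\le1$. Set $s_a=\prod_bs(t_{ab})$ and
\[
\chi_a\coloneqq s_a\prod_{b<a}(1-s_b)\quad(a<J),\qquad\chi_J\coloneqq\prod_{b<J}(1-s_b).
\]
Then $\sum_a\chi_a=1$ identically.

\begin{lemma}[The gates tolerate noise]
\label{lem:gate}
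Let $p=8NJ^2$, and suppose $\delta_p\le\kappa/e$. Let $\mathcal G$ be the event that $|t_{ab}(X)-t_{ab}(U)|\le\kappa$ for all $a,b$. On $\mathcal G$ we have $0\le\chi_a(X)\le1$, and $\chi_a(X)\le Je^{-N\kappa^2/2}$ whenever $\|U-z_a\|>r$. Moreover, $\|\one_{\mathcal G^c}\,\chi_a(X)\|_{L^4}\le Ce^{-N}$.
\end{lemma}

\begin{proof}
On $\mathcal G$, every $t_{ab}(X)$ lies in $[-1,1]$, so every factor of $\chi_a$ lies in $[0,1]$. Let $z_b$ be nearest to $U$, and suppose $\|U-z_a\|>r$. Then $a\ne b$. Equation~\eqref{eq:margin} gives $s_a\le e^{-N\kappa^2/2}$ and $1-s_b\le Je^{-N\kappa^2/2}$. The first is a factor of $\chi_a$ if $a<J$, and the second is a factor if $a=J$.

For bounded noise, $\mathcal G^c$ is empty. For random noise, Markov's inequality gives $\Pr(\mathcal G^c)\le J^2e^{-p}$. Let $\Theta=\max\{1,\max_{a,b}|t_{ab}(X)|\}$. Since $\|t_{ab}(X)\|_{L^p}\le1$, we have $\E\Theta^p\le1+J^2$. Also $|\chi_a(X)|\le2^J\Theta^{NJ^2}$, so $\|\chi_a(X)\|_{L^8}\le C$. H\"older's inequality gives $\|\one_{\mathcal G^c}\chi_a(X)\|_{L^4}\le C\Pr(\mathcal G^c)^{1/8}\le Ce^{-N}$.
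\end{proof}

\subsection{Total error and width}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $C_1$ be the constant in Eq.~\eqref{eq:far}. Given $k\ge1$, choose an odd $N$ with $k\le N\le Ck$ and $C_1^ke^{-N\kappa^2/2}\le2^{-k}$. Assume for now that
\begin{equation}
\label{eq:small}
\delta_{8NJ^2}\le\kappa/e.
\end{equation}
This implies $\delta_{4k+4}\le r$, so Theorem~\ref{thm:patch} provides a polynomial $G_a$ at each center $z_a$. Put $G=\sum_a\chi_aG_a$, so that $F-G=\sum_a\chi_a(F-G_a)$.

Split the $a$-th term over three events: $\mathcal G\cap\{\|U-z_a\|\le r\}$, $\mathcal G\cap\{\|U-z_a\|>r\}$ and $\mathcal G^c$. On the first use Eq.~\eqref{eq:near}. On the other two use Eq.~\eqref{eq:far}, Lemma~\ref{lem:gate} and H\"older's inequality. The result is
\[
\|(F-G)(X)\|_{L^2}\le C\bigl(2^{-k}+\omega_n\delta^2+C_1^ke^{-N\kappa^2/2}+C_1^ke^{-N}\bigr)\le C_2\bigl(2^{-k}+\omega_n\delta^2\bigr).
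\]
Choose the least $k,n\ge1$ for which $C_22^{-k}$ and $C_2\omega_n\delta^2$ are both at most $\eps/4$. Then $k=O(\log(1/\eps))$. Also $n=O(1+\delta^2/\eps)$ for bounded noise, and $n=O(1+\delta^4/\eps^2)$ for random noise. Since $8NJ^2=O(\log(1/\eps))$, Eq.~\eqref{eq:small} holds in the stated ranges when $\delta_0$ is small enough.

It remains to turn $G$ into a network. We have $G=Q(g)$, where $g$ lists the $J+J^2$ functions $G_a$ and $s(t_{ab})$, and $Q$ is a polynomial depending only on $J$. The entries of $g$ have total cost at most $CJ(k^m+n)+J^2N=O(k^m+n)$. So there are vectors $\tilde g$, computed by one hidden layer of that width, that converge to $g$ in $\mathcal E$. Then $Q(\tilde g)\to G$ in $\mathcal E$. Fix $\tilde g$ so that the error between $Q(\tilde g)$ and $G$ is at most $\eps/4$.

The polynomial $Q$ is a constant plus a fixed finite combination of powers of linear forms. Replace each power by the left side of Eq.~\eqref{eq:difference}. This gives a second hidden layer of constant width. As $h\to0$, its output tends to $Q(\tilde g)$ locally uniformly under a common polynomial bound. Further layers of width one can be appended in the same way, using $j=1$. For small enough step sizes these replacements add at most $\eps/4$, and the total error is at most $\eps$.
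\end{proof}

\section{Information-theoretic lower bounds}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. Throughout, $\delta_0\le1$ is a sufficiently small constant.

\subsection{Hard teachers and blind directions}

Let $N\ge1$ and $\din=D+\dout N$. Write $x=(x^0,\xi^1,\dots,\xi^{\dout})$, with $x^0\in\R^D$ and $\xi^i\in\R^N$. All our teachers have the form
\[
F_i(x)=f(x^0,\xi^i),\qquad f=\psi\circ S,
\]
where $S$ is an average of first-layer neurons whose weights have norm at most $1$.

The function $\psi$ supplies the remaining depth. It is a chain of $L-2$ single neurons with unit weights, and it is the identity if $L=2$. Given a reference value $s_0$, we choose the biases so that every pre-activation in the chain equals $t_0$ on input $s_0$. Then $\psi'(s_0)=\sigma'(t_0)^{L-2}\ne0$, while $\psi'$ and $\psi''$ are bounded by constants on $\R$. Such teachers satisfy Assumption~\ref{asm:weights}.

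Let $\widetilde F=\Psi(\widetilde W\,\cdot)$ be an $n$-feature map with
\begin{equation}
\label{eq:narrow}
n\le\dout N/2.
\end{equation}
Let $\Pi$ be the orthogonal projector onto $V=\ker\widetilde W\cap\{x^0=0\}$, and let $I_i$ be the projector onto block $i$. Since $\tr\Pi\ge\dout N/2$, some block satisfies
\begin{equation}
\label{eq:trace}
\tr(I_i\Pi)\ge N/2.
\end{equation}
Fix this $i$. Some coordinate vector $e$ of block $i$ has $\|\Pi e\|^2\ge1/2$. Then $v=\Pi e/\|\Pi e\|$ is a unit vector in $V$, and its $i$-th block satisfies $\|v^i\|^2\ge\ip ve^2\ge1/2$.

For $u\in M$, the student takes the same value at $u$ and at $u+\delta v$. So, for bounded noise,
\begin{equation}
\label{eq:two-point}
\text{error}\ge\tfrac12\,|f(u,\delta v^i)-f(u,0)|.
\end{equation}
In the Gaussian case write $\zeta=\delta Z$. The vector $\Pi Z$ is independent of $X-\delta\Pi Z$, and the latter determines both $X^0$ and $\widetilde F(X)$.

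\subsection{The polynomial term}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $s_0=\sigma(t_0)$ and
\[
S(\xi)=\frac1{2N}\sum_{l=1}^N\bigl(\sigma(t_0+\xi_l)+\sigma(t_0-\xi_l)\bigr).
\]
Assume Eq.~\eqref{eq:narrow}.

\emph{Bounded noise.} Taylor's theorem gives
\[
S(\delta v^i)-s_0=\frac{\delta^2\|v^i\|^2}{2N}\bigl(\sigma''(t_0)+O(\delta)\bigr).
\]
Since $|\psi'|\ge c$ near $s_0$, Eq.~\eqref{eq:two-point} shows that the error is at least $c\delta^2/N$.

\emph{Gaussian case.} The function $f$ is symmetric in its $N$ arguments and even in each. So the mean Hessian of $F_i$ at $X$ is $\alpha I_i$ for a scalar $\alpha$. We have
\[
\partial_1^2f=\psi'(S)\,\frac{\sigma''(t_0+\xi_1)+\sigma''(t_0-\xi_1)}{2N}+\psi''(S)(\partial_1S)^2.
\]
Here $|\partial_1S|\le C|\xi_1|/N$ and $\E|S-s_0|\le C\delta$. Hence $N\alpha=\psi'(s_0)\sigma''(t_0)+O(\delta)$, and $|\alpha|\ge c/N$.

Put $\Gamma=\Pi I_i\Pi$ and $Y=\ip Z{\Gamma Z}-\tr\Gamma$. This is a centered function of $\Pi Z$, so it is independent of $\widetilde F(X)$. Its variance is $2\|\Gamma\|_{\mathrm F}^2$. If the error is finite, Gaussian integration by parts gives
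\[
\E\bigl[Y\,(F_i-\widetilde F_i)(X)\bigr]=\delta^2\alpha\tr(\Gamma I_i)=\delta^2\alpha\|\Gamma\|_{\mathrm F}^2.
\]
The matrix $\Gamma$ has rank at most $N$ and, by Eq.~\eqref{eq:trace}, trace at least $N/2$. So $\|\Gamma\|_{\mathrm F}^2\ge N/4$. By the Cauchy--Schwarz inequality, the error is at least $\delta^2|\alpha|\,\|\Gamma\|_{\mathrm F}/\sqrt2\ge c\delta^2/\sqrt N$.

In each model, take the largest $N$ for which the lower bound exceeds $\eps$. It exists when $\delta^2\ge C\eps$, and it is of order $\delta^2/\eps$ or $\delta^4/\eps^2$, respectively. A map with error at most $\eps$ must violate Eq.~\eqref{eq:narrow}.
\end{proof}

\subsection{The logarithmic term}

Call a degree \emph{admissible} if it has the parity in Assumption~\ref{asm:rich}. Let $\mu$ be the uniform probability measure on $[-1,1]^m$. For $k\ge1$, let $\varphi(w)\in\R^N$ list the tensor-product Legendre polynomials, orthonormal in $L^2(\mu)$, whose total degree is admissible and at most $k$. Thus $N\asymp k^m$.

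All monomials in these polynomials have admissible degree. The absolute coefficients of the normalized univariate Legendre polynomial of degree $j$ sum to at most $\sqrt{2j+1}\,(1+\sqrt2)^j\le5^j$. So, for a unit vector $a\in\R^N$, the absolute coefficients of $\ip a\varphi$ sum to at most $\sqrt N\,5^k\le C^k$. In particular $\|\varphi(w)\|\le C^k$ on the cube. Define
\[
g(y)\coloneqq\int\varphi(w)\,\sigma'(\ip wy)\,d\mu(w)\in\R^N,\qquad y\in\R^m.
\]

\begin{lemma}[The gradient visits every direction]
\label{lem:sweep}
Let $0<\rho\le1/(4A\sqrt m)$, and let $\mathcal B$ be the closed ball of radius $\rho$ in $\R^m$. There is a constant $C$, depending also on $\rho$, such that for every $k\ge1$ and every unit vector $a\in\R^N$, both the maximum and the $L^2$-norm of $|\ip ag|$ on $\mathcal B$ are at least $C^{-k}$.
\end{lemma}

\begin{proof}
We use the two-constants theorem \citep[Section~4.3]{ransford1995} in the following form, obtained by applying it to each half-disk. There is an absolute $\vartheta\in(0,1)$ such that a holomorphic function bounded by $1$ on $|t|\le\rho$, and by $\beta\le1$ on $[-\rho,\rho]$, is bounded by $\beta^\vartheta$ on $|t|\le\rho/2$.

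Put $q=\ip a\varphi$ and $G=\ip ag$, so that $\int q^2d\mu=1$. By Assumption~\ref{asm:sigma}, $\sigma'$ is holomorphic and bounded by $4A$ on $|t|\le1/(2A)$. So $G$ is holomorphic and bounded by $4A$ on the complex ball of radius $2\rho$. Let $\beta=\max_{\mathcal B}|G|/(4A)$.

For a real unit vector $\theta$, apply the two-constants theorem and Cauchy's inequality to $t\mapsto G(t\theta)/(4A)$. This gives
\[
\Bigl|\frac{\sigma^{(j+1)}(0)}{j!}\int q(w)\ip w\theta^j\,d\mu(w)\Bigr|\le4A\,(2/\rho)^j\beta^\vartheta.
\]
For admissible $j\le k$, Assumption~\ref{asm:rich} bounds the integral by $C^k\beta^\vartheta$. The integral is a homogeneous polynomial in $\theta$, so Eq.~\eqref{eq:polar} yields $|\int q(w)w^\alpha d\mu|\le C^k\beta^\vartheta$ for every monomial of admissible degree at most $k$. Expanding one factor of $q^2$ into monomials gives $1=\int q^2d\mu\le C^k\beta^\vartheta$. Hence $\beta\ge C^{-k}$.

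Finally, $G$ is $C$-Lipschitz on $\mathcal B$ by Cauchy's inequality. So $|G|$ is at least half its maximum on a subset of volume at least $c\beta^m$. This gives the $L^2$ bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix $z\in M\subset\R^D$ with tangent coordinates $P$, and put $y=y(x^0)=P(x^0-z)/(2\sqrt m)$. Take $s_0=\sigma(0)$ and
\[
S(x^0,\xi)=\int\sigma\bigl(\ip wy+\eta\ip{\varphi(w)}\xi\bigr)\,d\mu(w),\qquad\eta=\Lambda^{-k}.
\]
Here $\Lambda$ is a large constant, so the weights of each neuron have norm at most $1/2+\eta C^k\le1$. At the end we replace the integral by a Riemann sum. That changes $f$ by at most $o(1)(1+\|x\|)$, so it preserves a strict lower bound on the error of all students at once.

By orthonormality, the first two derivatives of $S$ in a direction $\xi$ are everywhere at most $C\eta\|\xi\|$ and $C\eta^2\|\xi\|^2$. Hence, uniformly in $x^0$ and $\xi$,
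\begin{equation}
\label{eq:expand}
f(x^0,\xi)=f(x^0,0)+\eta\,\psi'\bigl(S(x^0,0)\bigr)\ip{g(y)}\xi+O\bigl(\eta^2\|\xi\|^2\bigr).
\end{equation}
The map $y$ is a local diffeomorphism of $M$ at $z$. We may therefore fix $\rho$ in Lemma~\ref{lem:sweep} so small that the following hold on $\{\|y\|\le2\rho\}$: every value of $y$ is attained on $M$; the law of $y(U)$, for $U$ uniform, dominates $c$ times Lebesgue measure; and $|\psi'(S(x^0,0))|\ge c$. Now assume Eq.~\eqref{eq:narrow}.

\emph{Bounded noise.} By Lemma~\ref{lem:sweep}, some $u\in M$ has $y(u)\in\mathcal B$ and $|\ip{g(y(u))}{v^i}|\ge C^{-k}$. By Eqs.~\eqref{eq:two-point} and~\eqref{eq:expand}, the error is at least $\eta\delta(C^{-k}-C\eta)$.

\emph{Gaussian case.} The standard normal variable $Y=\ip vZ$ is independent of $(X^0,\widetilde F(X))$. If the error is finite, Eq.~\eqref{eq:expand} gives
\[
\E\bigl[Y\,(F_i-\widetilde F_i)(X)\bigm|X^0\bigr]
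=\eta\delta\,\psi'\bigl(S(X^0,0)\bigr)\ip{g(y(X^0))}{v^i}+O(\eta^2\delta^2N).
\]
By the conditional Cauchy--Schwarz inequality, the $L^2$-norm of the left side is at most the error. The variable $y(X^0)$ is $y(U)$ plus an independent Gaussian vector, which has norm at most $\rho$ with probability at least $c$. So its law dominates $c$ times Lebesgue measure on $\mathcal B$. By Lemma~\ref{lem:sweep}, the error is at least $\eta\delta(C^{-k}-C\eta N)$.

The constants in these two bounds do not depend on $\Lambda$, and $N\le C^k$. For $\Lambda$ large enough, both bounds are at least $\delta C_3^{-k}$ for a constant $C_3>1$. Take $k=\lfloor\log(\delta/\eps)/(2\log C_3)\rfloor$, which is at least $1$ when $\delta\ge C_3^2\eps$. Then $\delta C_3^{-k}\ge\sqrt{\delta\eps}>\eps$. A map with error at most $\eps$ must therefore have $n>\dout N/2\ge c\,\dout\log^m(\delta/\eps)$.
\end{proof}

\subsection{Why selecting neurons is not enough}

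\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Take $s_0=\sigma(t_0)$ and $S(\xi)=N^{-1}\sum_{l=1}^N\sigma(t_0+\xi_l)$. The rows of $W^{(1)}$ are the coordinate vectors of the blocks. If at most $\dout N/2$ of them are selected, some block $i$ has $N'\ge N/2$ unselected coordinates. Let $v$ equal $1/\sqrt{N'}$ on those coordinates and zero elsewhere. This is a unit vector in $V$, so Eq.~\eqref{eq:two-point} and the independence statement after it apply.

For bounded noise,
\[
S(\delta v^i)-s_0=\frac{\delta\sqrt{N'}}N\bigl(\sigma'(t_0)+O(\delta)\bigr).
\]
In the Gaussian case, if the error is finite, integration by parts gives
\[
\E\bigl[\ip vZ\,(F_i-\widetilde F_i)(X)\bigr]=\delta\,\E\,\partial_vF_i(X)
=\frac{\delta\sqrt{N'}}N\bigl(\psi'(s_0)\sigma'(t_0)+O(\delta)\bigr).
\]
In both models the error is at least $c\delta/\sqrt N$. Take the largest $N$ for which this exceeds $\eps$. It exists when $\delta\ge C\eps$, and it is of order $\delta^2/\eps^2$. Error at most $\eps$ then requires more than $\dout N/2$ selected rows.
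\end{proof}

\end{document}
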